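# A Short Convergence Proof for Distributed MPC for Periodic Cooperation of Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sequential distributed model predictive control (MPC) scheme of Köhler, Müller and Allgöwer (2023), in which constrained nonlinear agents track artificial periodic references coupled by a convex, continuously differentiable cost. We give a short proof of their main theorem. Under their assumptions on references and terminal ingredients, and from any feasible initial state, the closed loop approaches the set of periodic trajectories that achieve the cooperative goal. The proof consists of one telescoping sum and one passage to the limit. It needs no case distinction, and their additional assumption on descent candidates is not used. As in the original proof, the periodic trajectory being approached may depend on time. An example satisfying all of the original assumptions shows that this cannot be avoided.

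*Keywords:* Distributed MPC, artificial references, cooperative control, periodic trajectories, Gauss–Seidel methods

## 1. Introduction

In tasks such as synchronisation, a group of agents has to agree on a periodic motion that nobody prescribes. MPC with artificial references suits such tasks, because each agent can negotiate a reference with its neighbours while handling its own dynamics and constraints locally.

Artificial references go back to Limon et al. (2008); see Limon et al. (2018) for nonlinear systems. Köhler et al. (2022) use them in a sequential scheme for cooperation at equilibria. Köhler et al. (2023), referred to as [KMA] below, extend this scheme to periodic goals. The later work of Köhler et al. (2025) admits coupling constraints, but concerns a different scheme, in which the agents solve one joint problem.

The proof in [KMA] establishes a decrease that accounts for tracking and cooperation in the same time step. It assumes the existence of descent candidates together with a measure of stationarity, and splits the agents into two classes by comparing this measure with their tracking errors. Each class receives its own candidate, and thresholds and step sizes are then tuned against each other.

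In this work, we show that none of this is needed. The standard shifted candidate already makes the tracking errors and the changes of the references vanish. At an accumulation point, an agent can therefore move its reference by a step of size $\theta$ at a price of order $\theta^2$. By optimality, no such step lowers the cooperation cost to first order, and by convexity this cost is zero.

The ingredients have precedents. The Lyapunov function and its telescoping over the agents are those of [KMA]. Taking the decrease from the shifted candidate alone, and perturbing the reference in a separate argument, is familiar from single-system MPC for tracking (Limon et al., 2008, 2018, 2024). Arguing block by block at accumulation points is the classical treatment of the proximal Gauss–Seidel method (Grippo and Sciandrone, 2000). Our contribution is to combine these into a direct proof under fewer assumptions. No result of these papers is invoked.

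The theorem in [KMA] is worded as convergence to a periodic trajectory. Its proof shows that the closed loop from time $t$ on is asymptotically close, over a full period, to a cooperative periodic trajectory that may depend on $t$. This is what we prove in Theorem 4. Section 5 shows that the stricter reading, with one fixed limit trajectory, is false under the assumptions of [KMA]. That section plays no part in the proof.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $\mathbb I_{a:b}$ for the integers from $a$ to $b$. A $T$-periodic sequence $v$ is identified with the vector $(v(0),\dots,v(T-1))$. The shift $(Sv)(k)=v(k+1)$ is a linear isometry.

## 2. Multi-agent system

The setting of this section and the next is that of [KMA]. Agent $i\in\mathbb I_{1:m}$ obeys

$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t),u_i(t)),\tag{1}$$

with $f_i$ and $h_i$ continuous. It must keep $(x_i(t),u_i(t))$ in a compact set $\mathcal Z_i$. It communicates with its neighbours $\mathcal N_i$ in an undirected graph. A period $T\ge1$ and a prediction horizon $N\ge1$ are fixed.

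## 3. Distributed MPC scheme

We first describe the references from which an agent may choose.

**Assumption 1.** The set $\mathcal Y_i$ of admissible $T$-periodic output references is non-empty, compact and convex. A Lipschitz map $g_i=(g_{x,i},g_{u,i})$ assigns to each $v\in\mathcal Y_i$ a $T$-periodic state and input trajectory of (1) in $\mathcal Z_i$ with output $v$. Moreover, $Sv\in\mathcal Y_i$ and $g_i(Sv)=Sg_i(v)$.

The stage cost is $\ell_i(\xi,\nu,(\xi',\nu'))=\|\xi-\xi'\|_{Q_i}^2+\|\nu-\nu'\|_{R_i}^2$ with $Q_i,R_i\succ0$. Consider a state $\xi$, inputs $\mathbf u=(\nu_0,\dots,\nu_{N-1})$ and a reference $v\in\mathcal Y_i$. Put $r=g_i(v)$, $\xi_0=\xi$ and $\xi_{k+1}=f_i(\xi_k,\nu_k)$. The tracking cost is

$$J_i^{\rm tr}(\xi,\mathbf u,v)=\sum_{k=0}^{N-1}\ell_i(\xi_k,\nu_k,r(k))+V_i^{\rm f}(\xi_N,r(N)).$$

We call $(\mathbf u,v)$ *feasible at* $\xi$ if $(\xi_k,\nu_k)\in\mathcal Z_i$ for $k\in\mathbb I_{0:N-1}$ and $\xi_N\in\mathcal X_i^{\rm f}(r(N))$. The terminal cost $V_i^{\rm f}\ge0$ and the terminal sets $\mathcal X_i^{\rm f}$ satisfy the following.

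**Assumption 2.** There are $c_i,\epsilon_i>0$ such that the following holds for all $v\in\mathcal Y_i$, with $r=g_i(v)$.

(a) For every $k$ and $\xi\in\mathcal X_i^{\rm f}(r(k))$ there is an input $\nu$ with $(\xi,\nu)\in\mathcal Z_i$, $f_i(\xi,\nu)\in\mathcal X_i^{\rm f}(r(k+1))$ and

$$V_i^{\rm f}(f_i(\xi,\nu),r(k+1))\le V_i^{\rm f}(\xi,r(k))-\ell_i(\xi,\nu,r(k)).$$

(b) If a state $\xi$ satisfies $\|\xi-g_{x,i}(v)(0)\|_{Q_i}\le\epsilon_i$, then there is $\mathbf u$ such that $(\mathbf u,v)$ is feasible at $\xi$ and

$$J_i^{\rm tr}(\xi,\mathbf u,v)\le c_i\|\xi-g_{x,i}(v)(0)\|_{Q_i}^2.$$

The cooperative goal is described by a non-empty, compact and convex set $\mathcal Y^{\rm c}\subseteq\mathcal Y=\prod_i\mathcal Y_i$ of output trajectories that achieve it, together with a cost of the following kind.

**Definition 1.** A *cooperation cost* is a convex, continuously differentiable function $V^{\rm c}:\mathcal Y\to\mathbb R_{\ge0}$ that vanishes exactly on $\mathcal Y^{\rm c}$, satisfies $V^{\rm c}\circ S=V^{\rm c}$, and has the form

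$$V^{\rm c}(v_1,\dots,v_m)=\sum_i\sum_{j\in\mathcal N_i}V_{ij}^{\rm c}(v_i,v_j).$$

Let $v_i^t$ be the reference chosen by agent $i$ at time $t$, which is $y_{T,i}^*(\cdot|t)$ in [KMA], and let $v^t=(v_1^t,\dots,v_m^t)$. If agent $i$ proposes $v$ during its turn, the current references are

$$z_i^t(v)=(v_1^t,\dots,v_{i-1}^t,\;v,\;Sv_{i+1}^{t-1},\dots,Sv_m^{t-1}).$$

**Algorithm 1.** At each time $t\ge1$, in the order $i=1,\dots,m$, agent $i$ chooses a minimiser $(\mathbf u_i^t,v_i^t)$ of

$$J_i^{\rm tr}(x_i(t),\mathbf u,v)+\delta_i\|v-Sv_i^{t-1}\|^2+V^{\rm c}(z_i^t(v))\tag{2}$$

over the pairs feasible at $x_i(t)$, where $\delta_i>0$. At $t=0$, it minimises the first term only. In both cases, it sends $v_i^t$ to its neighbours and applies the first input of $\mathbf u_i^t$.

**Remark 1.** In [KMA], the objective contains only those summands of $V^{\rm c}$ that involve agent $i$. The others do not depend on $(\mathbf u,v)$, so the minimisers are the same. As there, minima of feasible problems are taken to be attained. We have spelled out two conventions that the proofs in [KMA] also use: references can be shifted, and $c_i,\epsilon_i$ do not depend on the reference. We have omitted requirements that we do not need, such as injectivity of $g_{x,i}$ and $g_{u,i}$.

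## 4. Analysis of the closed loop

Throughout this section, Assumptions 1 and 2 hold, $V^{\rm c}$ is a cooperation cost, and the problems at $t=0$ are feasible. We abbreviate

$$J_i^t=J_i^{\rm tr}(x_i(t),\mathbf u_i^t,v_i^t),\qquad \ell_i^t=\ell_i\big(x_i(t),u_i(t),g_i(v_i^t)(0)\big).$$

We begin with the usual feasibility argument.

**Theorem 1.** *All problems in Algorithm 1 are feasible, and the closed loop satisfies the constraints. For $t\ge1$, some pair $(\mathbf u,Sv_i^{t-1})$ is feasible at $x_i(t)$ and has tracking cost at most $J_i^{t-1}-\ell_i^{t-1}$.*

*Proof.* We use induction on $t$. Delete the first input of $\mathbf u_i^{t-1}$ and append the input from Assumption 2(a). Since $g_i(Sv_i^{t-1})=Sg_i(v_i^{t-1})$, this gives a feasible pair. The term $\ell_i^{t-1}$ leaves the cost, and the new last stage and new terminal cost together do not exceed the old terminal cost. Feasibility of the chosen pair includes $(x_i(t),u_i(t))\in\mathcal Z_i$. ∎

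This candidate alone makes the tracking errors and the changes of the references vanish.

**Lemma 2.** *As $t\to\infty$, we have $v^t-Sv^{t-1}\to0$ and $\ell_i^t\to0$ for all $i$.*

*Proof.* Comparing the minimiser of (2) with the pair from Theorem 1 gives

$$J_i^t+\delta_i\|v_i^t-Sv_i^{t-1}\|^2+V^{\rm c}(z_i^t(v_i^t))\le J_i^{t-1}-\ell_i^{t-1}+V^{\rm c}(z_i^t(Sv_i^{t-1})).$$

Sum over $i$. Since $z_i^t(v_i^t)=z_{i+1}^t(Sv_{i+1}^{t-1})$, the cooperation costs telescope. What remains of them is $V^{\rm c}(v^t)$ on the left and $V^{\rm c}(Sv^{t-1})=V^{\rm c}(v^{t-1})$ on the right. Thus $E^t=V^{\rm c}(v^t)+\sum_iJ_i^t\ge0$ satisfies

$$\sum_i\big(\ell_i^{t-1}+\delta_i\|v_i^t-Sv_i^{t-1}\|^2\big)\le E^{t-1}-E^t.$$

The left-hand side is therefore summable over $t$ and tends to zero. ∎

Next, we identify where the references accumulate.

**Lemma 3.** *Every accumulation point $\bar v$ of $(v^t)$ lies in $\mathcal Y^{\rm c}$.*

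*Proof.* Fix $w\in\mathcal Y^{\rm c}$ and an agent $i$. Put $d_i=w_i-\bar v_i$ and $v=\bar v_i+\theta d_i\in\mathcal Y_i$, where $\theta\in(0,1]$. Along a subsequence with $v^t\to\bar v$, Lemma 2 gives $Sv^{t-1}\to\bar v$ and $x_i(t)\to g_{x,i}(\bar v_i)(0)$. Since $g_i$ is Lipschitz, there is a constant $L$, independent of $\theta$, such that along this subsequence

$$\lim\|x_i(t)-g_{x,i}(v)(0)\|_{Q_i}\le L\theta\|d_i\|.$$

Fix any $\theta$ with $L\theta\|d_i\|<\epsilon_i$. Then Assumption 2(b) eventually provides a feasible pair $(\mathbf u,v)$. Compare the minimiser of (2) with this pair, and drop the first two terms of the optimal value, which are non-negative:

$$V^{\rm c}(z_i^t(v_i^t))\le c_i\|x_i(t)-g_{x,i}(v)(0)\|_{Q_i}^2+\delta_i\|v-Sv_i^{t-1}\|^2+V^{\rm c}(z_i^t(v)).$$

In the limit along the subsequence,

$$V^{\rm c}(\bar v)\le(c_iL^2+\delta_i)\,\theta^2\|d_i\|^2+V^{\rm c}(\bar v_1,\dots,\bar v_i+\theta d_i,\dots,\bar v_m).$$

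Subtracting $V^{\rm c}(\bar v)$, dividing by $\theta$ and letting $\theta\downarrow0$ yields $\nabla_iV^{\rm c}(\bar v)^\top d_i\ge0$, where $\nabla_i$ is the gradient in the $i$-th block. This holds for every $i$, so by convexity

$$0=V^{\rm c}(w)\ge V^{\rm c}(\bar v)+\sum_i\nabla_iV^{\rm c}(\bar v)^\top d_i\ge V^{\rm c}(\bar v).$$

Hence $\bar v\in\mathcal Y^{\rm c}$. ∎

The main theorem of [KMA] now follows, without its assumption on descent candidates.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $V^{\rm c}$ be a cooperation cost, and let Algorithm 1 be feasible at $t=0$. Then there are $T$-periodic trajectories $w^t\in\mathcal Y^{\rm c}$ with $v^t-w^t\to0$ and $w^{t+1}-Sw^t\to0$ such that, for every agent $i$ and every fixed $k\ge0$,*

$$\big(x_i(t+k),u_i(t+k)\big)-g_i(w_i^t)(k)\to0,\qquad y_i(t+k)-w_i^t(k)\to0\tag{3}$$

*as $t\to\infty$. In particular, $x_i(t+T)-x_i(t)\to0$, and the distance of the joint output $(y(t),\dots,y(t+T-1))$ to $\mathcal Y^{\rm c}$ tends to zero.*

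*Proof.* Let $w^t$ be the point of $\mathcal Y^{\rm c}$ nearest to $v^t$. Since $\mathcal Y$ is compact, Lemma 3 gives $v^t-w^t\to0$. Lemma 2 then gives $w^{t+1}-Sw^t\to0$ and $v^{t+k}-S^kw^t\to0$. By Assumption 1, it follows that

$$g_i(v_i^{t+k})(0)-g_i(w_i^t)(k)\to0.$$

Together with $\ell_i^{t+k}\to0$, this is the first limit in (3). The second follows because $h_i$ is uniformly continuous on $\mathcal Z_i$. ∎

## 5. Example: Drift along the cooperation set

We now show that Theorem 4 cannot be strengthened to convergence to one fixed periodic trajectory. Bolte and Pauwels (2020) obtained non-convergent Gauss–Seidel iterations for smooth convex functions. Their iteration has no proximal term, whereas (2) has one, so we give a separate construction.

**Proposition 5.** *There is a system satisfying all assumptions of [KMA], with a feasible initial state, for which no periodic sequence $\pi$ satisfies $x(t)-\pi(t)\to0$.*

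*Proof.* **The system.** Take three agents on the path $1-2-3$, with $x_i(t+1)=u_i(t)$, $y_i=x_i$, states and inputs in $[-2,2]$, and $T=N=1$. Let $\mathcal Y_1=[-1,1]$, $\mathcal Y_2=\mathcal Y_3=[0,1]$ and $g_i(v)=(v,v)$. Both components of $g_i$ are injective, and all references lie in the interior of $\mathcal Z_i=[-2,2]^2$. Choose any $\delta_i\in(0,1)$, $Q_i=1-\delta_i$, $R_i=1$, and terminal equality constraints with $V_i^{\rm f}=0$. The only feasible input is $v$, so $J_i^{\rm tr}=Q_i(\xi-v)^2$, and Assumptions 1 and 2 hold.

Define

$$V^{\rm c}(a,b,c)=\psi(a,b)+|b-c|^{4/3},\qquad \psi(a,b)=b^2\big(33+(a-\sin\ln|b|)^2\big),$$

with $\psi(a,0)=0$. This function is continuously differentiable on $\mathbb R^3$. For $|a|\le1$ and $b>0$, put $\lambda=\ln b$ and $s=a-\sin\lambda\in[-2,2]$. Then

$$\begin{aligned}
\psi_b&=b(66+2s^2-2s\cos\lambda)\in[62b,78b],\\
\psi_{bb}&=66+2s^2-6s\cos\lambda+2\cos^2\lambda+2s\sin\lambda\ge50,\\
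\psi_{aa}&=2b^2,\qquad|\psi_{ab}|=b\,|4s-2\cos\lambda|\le10b.
\end{aligned}$$

The Hessian of $\psi$ is thus positive semidefinite there, and by continuity $V^{\rm c}$ is convex on $\mathcal Y$. With $\eta$ the distance to $\mathcal Y^{\rm c}=[-1,1]\times\{0\}^2$, we have $\eta^2/2\le V^{\rm c}\le37\eta^2+\eta^{4/3}$ on $\mathcal Y$. Hence $V^{\rm c}$ is a cooperation cost and has the comparison bounds required in [KMA].

**The remaining assumption of [KMA].** Write $F=V^{\rm c}(z_i^t(\cdot))$ and $v=v_i^{t-1}$. For $T=1$, the assumption asks for a point $\tilde v\in\mathcal Y_i$ and a continuous $\rho\ge0$, vanishing exactly at the minimisers of $F$, such that

$$|\tilde v-v|^2\le\rho(v),\qquad F(v+\theta(\tilde v-v))-F(v)\le-(\kappa_1\theta-\kappa_2\theta^2)\rho(v)$$

for $\theta\in(0,1]$, with $\kappa_1>0$ and $\kappa_2\ge0$ independent of $t$. Let $v_{\min}$ minimise $F$, and let $\gamma=(F-\min F)/38$, which takes values in $[0,1]$. By convexity, both inequalities hold with

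$$\rho=4\gamma^2,\qquad\tilde v=v+\gamma(v)(v_{\min}-v),\qquad\kappa_1=19/2,\qquad\kappa_2=0.$$

The assumption also asks that $V^{\rm c}(v^t)\to0$ if the values $\rho(v)$ tend to zero. This conclusion holds in any case by Theorem 4.

**The iteration.** Start at $x(0)=(0,1,1)$ and write $v^t=(a_t,b_t,c_t)$. Then $v^0=x(0)$ and $x(t+1)=v^t$. The objective (2) is therefore $V^{\rm c}$ plus the squared change of the agent's own coordinate.

We claim that $0<b_t\le c_t$ for all $t$. This holds at $t=0$. If it holds at $t$, the convex objective of agent 2,

$$\psi(a_{t+1},b)+|b-c_t|^{4/3}+(b-b_t)^2,$$

has negative derivative at $b=0$ and positive derivative at $b=c_t$. Hence $0<b_{t+1}<c_t$ and

$$\tfrac43(c_t-b_{t+1})^{1/3}=\psi_b(a_{t+1},b_{t+1})+2(b_{t+1}-b_t)\le80\,b_{t+1}.$$

Agent 3 then chooses $c_{t+1}\in[b_{t+1},c_t]$, which proves the claim.

With $K=60^3$, the last display gives $\ln(c_{t-1}/b_t)\le(c_{t-1}-b_t)/b_t\le Kb_t^2$ for $t\ge1$. Thus $\tau_t=\ln c_t$ satisfies

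$$0\le\tau_{t-1}-\tau_t\le Kb_t^2,\qquad0\le\tau_t-\ln b_t\le Kb_t^2.\tag{4}$$

Agent 1 minimises a quadratic whose unconstrained minimiser is a convex combination of $a_t$ and $\sin\ln b_t$, and hence admissible. Therefore

$$a_{t+1}-a_t=b_t^2(\sin\ln b_t-a_{t+1}).\tag{5}$$

**Non-convergence.** By Theorem 4, $b_t,c_t\to0$. By (4), $\tau_t$ decreases to $-\infty$ with vanishing steps, and $\tau_t-\ln b_t\to0$. Suppose that $a_t\to\bar a$, and choose $\sigma\in\{-1,1\}$ with $\sigma\bar a\le0$. The sequence $\tau_t$ crosses infinitely many intervals of length $2\pi/3>2$ on which $\sigma\sin\tau\ge1/2$. Hence there are arbitrarily late times $p\le q$ with $\tau_{p-1}-\tau_q\ge2$ and $\sigma(\sin\ln b_t-a_{t+1})\ge1/4$ for all $t\in\mathbb I_{p:q}$. By (5) and (4),

$$\sigma(a_{q+1}-a_p)\ge\frac14\sum_{t=p}^qb_t^2\ge\frac{\tau_{p-1}-\tau_q}{4K}\ge\frac1{2K}.$$

This contradicts the convergence of $a_t$, so $x(t)$ does not converge. Finally, $x(t+1)-x(t)\to0$ by Theorem 4. A periodic sequence asymptotic to $x(t)$ would thus be constant, which is impossible. ∎

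## 6. Conclusion

Under Assumptions 1 and 2, with a cooperation cost as in Definition 1 and a feasible initialisation, the scheme of [KMA] asymptotically achieves its cooperative goal. Two uses of optimality suffice to prove this: one with the shifted solution, and one with a small step from an accumulation point towards the cooperation set. The closed loop may keep drifting along that set, so convergence to a single periodic trajectory requires further hypotheses.
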